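# Hidden Convexity: A Short Convergence Proof for Density-Maximization Alignment in GraphVec

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral features computed on different graph datasets are determined only up to orthogonal transformations. GraphVec (Feng and Fan, 2026) aligns them by iteratively increasing the kernel density of the dataset means. Its main theorem states that this iteration is monotone, has vanishing steps, and accumulates only at stationary points, provided that a proximal parameter $\eta$ exceeds an explicit threshold. We give a short, self-contained proof that works for every $\eta>0$. On the feasible set the objective coincides with a convex function, so no smoothness estimate is needed. We also show that the other theorem of that paper, a generalization bound, is false as stated, and we prove a corrected version for a fixed network.

## 1 Introduction

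Graph datasets from chemistry, biology and social networks carry node attributes of different dimensions and meanings. A model trained on several of them needs a common input space. GraphVec (Feng and Fan, 2026) builds one from spectral embeddings of kernel matrices. It then applies one orthogonal matrix to each dataset to bring the mean embeddings together.

The difficulty in analyzing this alignment is that all the matrices are updated simultaneously. Moves that help separately might hurt when made together. Feng and Fan control this interaction by its size. They apply the mean-value theorem to each kernel entry, bound the variation of each block of the gradient, combine the blocks into a Lipschitz constant, and invoke the quadratic lower bound for smooth functions.

This route has two costs. First, these estimates are the technical bulk of the proof. Second, the proximal term must outweigh the resulting error, which leads to the hypothesis

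$$
\eta>4\gamma\nu^4M^{3/2}+\nu^2M. \tag{1}
$$

Here $M$ is the number of datasets, $\gamma$ is the kernel parameter, and $\nu$ is the largest norm of a mean.

This work shows that the interaction is a sum of squares, so its size is irrelevant. Our contributions are the following.

- We prove every conclusion of the convergence theorem of Feng and Fan (2026, Theorem 3.1). The inequality $e^s\ge 1+s$ and one identity replace the whole smoothness analysis.
- The same proof weakens (1) to $\eta>0$.
- We give counterexamples to their generalization bound (their Theorem 3.2) and prove a replacement for a fixed network. This part is independent of the convergence proof.

## 2 Related Work

**Orthogonal alignment.** The closest work is Feng and Fan (2026, Appendix D), the only earlier proof of the theorem that we know. Our Step 2 and the telescoping in Step 3 are standard, and they also appear there. Step 2 rests on the solution of the orthogonal Procrustes problem (Schönemann, 1966), which we reprove in one line. Won, Zhou and Lange (2021) analyze proximal Procrustes updates with any positive proximal weight, for a quadratic objective and one block at a time.

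**Ascent for convex objectives.** Repeatedly maximizing the linearization of a convex function over a compact set is the generalized power method of Journée et al. (2010). Boumal (2016, Lemmas 8 and 9) applies it to phase synchronization, after a shift that makes the objective convex. Positive semidefinite couplings were used earlier to control simultaneous updates in threshold networks (Goles-Chacc et al., 1985). Our proof follows this pattern. What we add is the observation that the GraphVec objective is convex without any shift.

**Kernel objectives.** Bounding a kernel profile by its tangent line is the usual device for proving ascent of mean shift (Comaniciu and Meer, 2002) and blurring mean shift (Yamasaki and Tanaka, 2024). The positive semidefiniteness of power series in an inner product with nonnegative coefficients is classical (Schoenberg, 1942). Criscitiello et al. (2024) use such expansions to study the local maxima of the same exponential energy on spheres.

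## 3 Methodology

### 3.1 Mean Alignment: Problem Setup

The notation is collected in Appendix A. Fix $\boldsymbol\mu_1,\dots,\boldsymbol\mu_M\in\mathbb R^d$ and $\gamma>0$. The alignment problem is

$$
\underset{\mathbf R_i^\top\mathbf R_i=\mathbf I_d,\ i\in[M]}{\text{maximize}}\quad \sum_{i,j=1}^M\exp\left(-\gamma\|\mathbf R_i\boldsymbol\mu_i-\mathbf R_j\boldsymbol\mu_j\|^2\right), \tag{2}
$$

where we omit an immaterial factor $1/M$. For any tuple $\mathbf R=(\mathbf R_1,\dots,\mathbf R_M)$ of $d\times d$ matrices, write $\mathbf x_i=\mathbf R_i\boldsymbol\mu_i$ and $c_i=e^{-\gamma\|\boldsymbol\mu_i\|^2}$, and define

$$
p_{ij}=c_ic_j\,e^{2\gamma\langle\mathbf x_i,\mathbf x_j\rangle},\qquad
L(\mathbf R)=\sum_{i,j}p_{ij},\qquad
\mathbf A_i(\mathbf R)=\sum_j p_{ij}\,\mathbf x_j\boldsymbol\mu_i^\top .
$$

On the feasible set $\|\mathbf x_i\|=\|\boldsymbol\mu_i\|$. Hence $L$ equals the objective in (2) there, and $L\le M^2$. This rewriting is the one used by Feng and Fan.

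A feasible point is *stationary* if it satisfies the Lagrange condition $\nabla_{\mathbf R_i}L=\mathbf R_i\boldsymbol\Lambda_i$ with $\boldsymbol\Lambda_i$ symmetric, for all $i$. Since $\nabla_{\mathbf R_i}L=4\gamma\mathbf A_i$, this says that every $\mathbf R_i^\top\mathbf A_i(\mathbf R)$ is symmetric.

### 3.2 Convergent Alignment for Every Proximal Parameter

Algorithm 1 is the algorithm of Feng and Fan, whose product $w_{ij}k_{ij}$ is our $p_{ij}$.

> **Algorithm 1: Mean alignment (Feng and Fan, 2026)**
>
> **Input:** $\boldsymbol\mu_1,\dots,\boldsymbol\mu_M$; $\gamma>0$; $\eta>0$.
>
> Set $\mathbf R_i^{(0)}=\mathbf I_d$ for all $i$. For $t=1,2,\dots$ and each $i\in[M]$:
>
> 1. Form $\mathbf H_i=\mathbf A_i(\mathbf R^{(t-1)})+\eta\mathbf R_i^{(t-1)}$.
> 2. Take any singular value decomposition $\mathbf H_i=\mathbf U_i\mathbf S_i\mathbf V_i^\top$.
> 3. Set $\mathbf R_i^{(t)}=\mathbf U_i\mathbf V_i^\top$.

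**Theorem 3.1 (Convergence of Algorithm 1).** *For every $\eta>0$ and $t\ge1$,*

$$
L(\mathbf R^{(t)})-L(\mathbf R^{(t-1)})\ \ge\ 2\gamma\eta\sum_{i=1}^M\|\mathbf R_i^{(t)}-\mathbf R_i^{(t-1)}\|_F^2. \tag{3}
$$

*The sequence $L(\mathbf R^{(t)})$ is non-decreasing and convergent, the sum in (3) tends to zero, and all accumulation points of $(\mathbf R^{(t)})_{t\ge0}$ are stationary for (2).*

The proof is in Appendix B. Three consequences are worth noting.

- Condition (1) implies $\eta>0$, so Theorem 3.1 contains the original theorem in full.
- In downstream inference, GraphVec runs Algorithm 1 with some matrices frozen. A frozen block has increment zero, so the proof applies unchanged and gives stationarity in the free blocks.
- The value $\eta=0$ cannot be allowed. For $M=1$ and $\boldsymbol\mu_1=(1,0)^\top$, the matrix $\mathbf H_1=\operatorname{diag}(1,0)$ lets the iterates alternate between $\operatorname{diag}(1,1)$ and $\operatorname{diag}(1,-1)$. Won et al. (2021) describe the same kind of oscillation.

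### 3.3 Generalization Analysis Revisited

Consider $M$ datasets of $N\ge2$ graphs each. Like the proof of Feng and Fan, we treat the labeled network inputs as independent and identically distributed. For a network $F$ and a pairwise loss $\ell\in[0,1]$ that is $\tau$-Lipschitz in the embeddings, put

$$
\mathcal E(F)=\mathbb E\,\ell(G,G'),\qquad
\widehat{\mathcal E}(F)=\frac1{MN(N-1)}\sum_{j=1}^M\sum_{u\ne v}\ell(G_u^{(j)},G_v^{(j)}).
$$

Their Theorem 3.2 asserts that, with probability at least $1-\delta$,

$$
\mathcal E(F)\le\widehat{\mathcal E}(F)+\frac{16+48\tau L_F\beta Qd\sqrt{\ln(2Qd)}\,\ln(MN/2)}{MN}+\sqrt{\frac{\ln(1/\delta)}{2MN}}. \tag{4}
$$

Here $Q$ is the number of graph isomorphism network (GIN) encoders and $\beta$ is the Frobenius norm of the stacked inputs. The quantity $L_F$ depends on the network and on the sizes and adjacency norms of the graphs. One of its factors is the product of the spectral norms of the transformer weights.

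**Proposition 3.2.**

*(a) Inequality (4) can fail with probability greater than $\delta$, even when $F$ is fixed before sampling.*

*(b) If $F$ may depend on the sample, no change of the absolute constants makes (4) valid.*

*(c) If $F$ is fixed before sampling, then with probability at least $1-\delta$,*

$$
\mathcal E(F)\le\widehat{\mathcal E}(F)+\sqrt{\frac{\ln(1/\delta)}{2M\lfloor N/2\rfloor}}.
$$

The proof is in Appendix C. The two failures have separate causes.

- Replacing one graph changes $2(N-1)$ ordered pairs, while the original proof counts $N-1$. This accounts for (a).
- The GIN output enters the embedding directly as well as through the transformer, and $L_F$ omits the direct path. This is what (b) exploits.

## 4 Conclusions

The alignment objective of GraphVec is the restriction of a convex function. This gives a short proof of its convergence theorem and removes the threshold on $\eta$. Like the original, our theorem guarantees stationarity rather than global optimality. Our replacement for the generalization bound covers only a fixed network, and we prove no bound for a trained one.

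## References

- N. Boumal. Nonconvex phase synchronization. *SIAM Journal on Optimization*, 26(4), 2016. arXiv:1601.06114.
- D. Comaniciu and P. Meer. Mean shift: A robust approach toward feature space analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24(5), 2002.
- C. Criscitiello, Q. Rebjock, A. D. McRae and N. Boumal. Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273, 2024.
- Q. Feng and J. Fan. GraphVec: Cross-domain graph vectorization for graph-level representation learning. arXiv:2602.04244, 2026.
- E. Goles-Chacc, F. Fogelman-Soulié and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics*, 12(3), 1985.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.
- M. Journée, Y. Nesterov, P. Richtárik and R. Sepulchre. Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research*, 11, 2010. arXiv:0811.4724.
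- I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 9(1), 1942.
- P. H. Schönemann. A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, 31(1), 1966.
- J.-H. Won, H. Zhou and K. Lange. Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality. *SIAM Journal on Matrix Analysis and Applications*, 42(2), 2021. arXiv:1811.03521.
- R. Yamasaki and T. Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146, 2024.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $[M]$ | $\{1,\dots,M\}$ |
| $\langle\mathbf X,\mathbf Y\rangle$ | $\operatorname{tr}(\mathbf X^\top\mathbf Y)$, the dot product in the case of vectors |
| $\lVert\mathbf x\rVert$, $\lVert\mathbf X\rVert_F$ | Euclidean norm, Frobenius norm |
| $\mathbf x\otimes\mathbf u$ | Kronecker product, with $\langle\mathbf x\otimes\mathbf u,\mathbf y\otimes\mathbf v\rangle=\langle\mathbf x,\mathbf y\rangle\langle\mathbf u,\mathbf v\rangle$ |
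| $\mathbf x^{\otimes m}$ | $m$-fold Kronecker power, with $\mathbf x^{\otimes0}=1$ |

## Appendix B: Proof for Theorem 3.1

*Proof.* Write $\mathbf R=\mathbf R^{(t-1)}$, $\mathbf D=\mathbf R^{(t)}-\mathbf R$ and $\mathbf u_i=\mathbf D_i\boldsymbol\mu_i$. The quantities $\mathbf x_i$, $p_{ij}$ and $\mathbf A_i$ are evaluated at $\mathbf R$.

**Step 1: $L$ lies above its tangent plane.** Passing from $\mathbf R$ to $\mathbf R+\mathbf D$ multiplies $p_{ij}$ by $e^s\ge1+s$, where

$$
s=2\gamma\big(\langle\mathbf u_i,\mathbf x_j\rangle+\langle\mathbf x_i,\mathbf u_j\rangle+\langle\mathbf u_i,\mathbf u_j\rangle\big).
$$

Summing over $i,j$ and using $p_{ij}=p_{ji}>0$ gives

$$
L(\mathbf R+\mathbf D)-L(\mathbf R)\ \ge\ 4\gamma\sum_i\langle\mathbf A_i,\mathbf D_i\rangle+2\gamma\sum_{i,j}p_{ij}\langle\mathbf u_i,\mathbf u_j\rangle .
$$

The last sum can be dropped, because expanding the exponential in $p_{ij}$ shows that

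$$
\sum_{i,j}p_{ij}\langle\mathbf u_i,\mathbf u_j\rangle=\sum_{m\ge0}\frac{(2\gamma)^m}{m!}\Big\|\sum_i c_i\,\mathbf x_i^{\otimes m}\otimes\mathbf u_i\Big\|^2\ \ge\ 0 .
$$

(This step holds for arbitrary $\mathbf R$ and $\mathbf D$, so $L$ is convex.)

**Step 2: the update raises the tangent plane.** The entries of an orthogonal matrix are at most $1$, so

$$
\langle\mathbf H_i,\mathbf R_i\rangle=\operatorname{tr}(\mathbf S_i\mathbf U_i^\top\mathbf R_i\mathbf V_i)\le\operatorname{tr}\mathbf S_i=\langle\mathbf H_i,\mathbf R_i+\mathbf D_i\rangle .
$$

Since $\|\mathbf R_i+\mathbf D_i\|_F=\|\mathbf R_i\|_F$, it follows that

$$
0\le\langle\mathbf A_i+\eta\mathbf R_i,\mathbf D_i\rangle=\langle\mathbf A_i,\mathbf D_i\rangle-\frac\eta2\|\mathbf D_i\|_F^2 .
$$

Together with Step 1, this proves (3).

**Step 3: passing to the limit.** By (3), the sequence $L(\mathbf R^{(t)})\le M^2$ is non-decreasing, so it converges. Then (3) forces $\sum_i\|\mathbf R_i^{(t)}-\mathbf R_i^{(t-1)}\|_F^2\to0$. At every iteration, the matrix

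$$
(\mathbf R_i^{(t)})^\top\big(\mathbf A_i(\mathbf R^{(t-1)})+\eta\mathbf R_i^{(t-1)}\big)=\mathbf V_i\mathbf S_i\mathbf V_i^\top
$$

is symmetric. If $\mathbf R^{(t)}\to\mathbf R^\star$ along a subsequence, then $\mathbf R^\star$ is feasible and $\mathbf R^{(t-1)}\to\mathbf R^\star$ along it too. By continuity, $(\mathbf R_i^\star)^\top\mathbf A_i(\mathbf R^\star)+\eta\mathbf I_d$ is symmetric for every $i$. Hence $\mathbf R^\star$ is stationary. $\square$

## Appendix C: Proof for Proposition 3.2

*Proof.* **(a)** Fix any network. Let all inputs be copies of one graph, with labels $1,2,3$ drawn with probabilities $\frac12,\frac14,\frac14$. Take $\ell=\mathbf 1\{y\ne y'\}$, which is constant in the embeddings and hence Lipschitz. It also equals the example cosine loss of Feng and Fan whenever the two embeddings are equal and nonzero. Then

$$
\mathcal E(F)=1-\tfrac14-\tfrac1{16}-\tfrac1{16}=\tfrac58 .
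$$

Put $n=MN$ and $\delta=2^{-n-1}$. With probability $2^{-n}>\delta$, all labels equal $1$ and $\widehat{\mathcal E}(F)=0$. Here $L_F$ is constant and $\beta=O(\sqrt n)$, so on this event the right side of (4) is

$$
O\Big(\frac{\ln n}{\sqrt n}\Big)+\sqrt{\frac{(n+1)\ln2}{2n}}\ \longrightarrow\ \sqrt{\frac{\ln 2}{2}}<0.59<\frac58 .
$$

Thus (4) fails with probability greater than $\delta$ for all large $n$.

**(b)** Take $Q=1$ and one-node graphs whose feature has a continuous distribution. Let the label $y=\pm1$ be a fair coin independent of the feature. For an embedding $\mathbf g$, put $\hat{\mathbf g}=\mathbf g/\max(1,\|\mathbf g\|)$, and use the Lipschitz loss $\ell=(1-yy'\langle\hat{\mathbf g},\hat{\mathbf g}'\rangle)/2$. Every network has $\mathcal E(F)=\frac12$.

Set the transformer weight matrices to zero, so that $L_F=0$. A GraphVec embedding concatenates three parts:

- maximum mean discrepancies for a Gaussian kernel, of magnitude at most $\sqrt2$;
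- the pooled transformer output, which is bounded because it ends with a layer normalization;
- the pooled GIN output.

On a one-node graph the GIN is a multilayer perceptron. The training features are almost surely distinct, so for any $K$ a ReLU perceptron of sufficient width, independent of $K$, maps each of them to $Ky\,\mathbf e_1$. As $K\to\infty$, this coordinate dominates the embedding. Hence $\langle\hat{\mathbf g},\hat{\mathbf g}'\rangle\to yy'$ on all training pairs, and $\widehat{\mathcal E}(F)\to0$. For fixed $\delta$, the other two terms on the right of (4) tend to zero as $MN\to\infty$, whatever the absolute constants are. So (4) fails almost surely for large $MN$ and a suitable $K$.

**(c)** This is Hoeffding's (1963) argument for U-statistics. We use his lemma: if $X\in[0,1]$, then $\mathbb E\,e^{s(\mathbb EX-X)}\le e^{s^2/8}$ for all real $s$.

Choose $\lfloor N/2\rfloor$ disjoint ordered pairs of indices in each dataset, and let $V$ be the mean loss over these $S=M\lfloor N/2\rfloor$ pairs. For each choice, $V$ is a mean of $S$ independent variables in $[0,1]$ with expectation $\mathcal E(F)$. The average of $V$ over all choices is $\widehat{\mathcal E}(F)$. Jensen's inequality and the lemma give

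$$
\mathbb E\,e^{s(\mathcal E(F)-\widehat{\mathcal E}(F))}\le e^{s^2/(8S)} .
$$

Markov's inequality with $s=4S\varepsilon$ yields $\Pr\{\mathcal E(F)-\widehat{\mathcal E}(F)>\varepsilon\}\le e^{-2S\varepsilon^2}$. Taking $\varepsilon=\sqrt{\ln(1/\delta)/(2S)}$ proves the claim. $\square$
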